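# Optimal Sample Complexity of Convex Empirical Risk Minimization by Directional Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the worst-case error of empirical risk minimization (ERM) with convex Lipschitz losses in $\mathbb R^d$. The main case is a population risk that grows quadratically around its minimizer, while the individual losses are neither smooth nor strongly convex. Existing bounds for this case are trivial unless the sample size $n$ exceeds $d$. We show that $n\gg\sqrt d$ is necessary and sufficient for every empirical minimizer to be accurate. The worst-case excess risk is of order $1/n+\min\{d/n^{3/2},\sqrt d/n,1\}$, and the worst-case distance to the minimizer is of order $n^{-1/2}+\min\{d^{1/3}/n^{2/3},1\}$. We prove matching bounds for every growth exponent $q>1$, where the threshold becomes $d^{1-1/q}$. Without any growth condition, we remove the logarithmic factor from the bound of Carmon, Livni and Yehudayoff, so that the sample complexity of ERM at accuracy $\alpha$ is exactly $\Theta(d/\alpha+1/\alpha^2)$.

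## 1 Introduction

Stochastic convex optimization asks for a point that nearly minimizes an expected convex loss, given independent samples of that loss. It covers linear prediction, quantile estimation and many stochastic programs. The most common method is to minimize the average loss over the sample, which is called ERM or sample average approximation. Different solvers return different exact or approximate minimizers, so one wants a guarantee for all of them.

Such a guarantee must depend on the dimension. Stochastic gradient descent reaches excess risk $\alpha$ with $O(1/\alpha^2)$ samples, but Feldman (2016) showed that ERM may need $\Omega(d/\alpha+1/\alpha^2)$, and asked whether it can need more. Carmon et al. (2024) answered this up to a factor $\log(1/\alpha)$ on the first term.

Much less is known in the setting where fast rates are usually sought. There the *population* risk grows quadratically around its minimizer, although each loss may be piecewise linear. The standard bound on the excess risk is $\tilde O(d/n)$ (Shapiro et al., 2009; Liu et al., 2018). Restricting the argument of Carmon et al. (2024) to a small ball gives $\tilde O(1/n+d^2/n^2)$. Both bounds are trivial for $n\le d$.

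In this paper we answer two questions. Is the logarithm in the general bound needed? Does ERM still need a sample linear in $d$ when the population risk grows? The answer to both is no, and we find the exact rates.

### 1.1 Contributions

*Exact rates under population growth.* For every growth exponent $q>1$ and all $n$ and $d$, we determine the worst-case excess risk and estimation error of ERM, up to constants that depend only on $q$ (Theorems 2 and 3). For quadratic growth, with unit Lipschitz and growth constants, the rates are as follows.

| Regime | Excess risk | Distance to the minimizer |
|---|---|---|
| $d\le\sqrt n$ | $1/n$ | $n^{-1/2}$ |
| $\sqrt n\le d\le n$ | $d/n^{3/2}$ | $d^{1/3}/n^{2/3}$ |
| $n\le d\le n^2$ | $\sqrt d/n$ | $d^{1/3}/n^{2/3}$ |
| $d\ge n^2$ | $1$ | $1$ |

The upper bounds hold with high probability and cover approximate minimizers. The lower bounds are attained by exact minimizers.

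*Exact sample complexity without growth.* We prove that $O(d/\alpha+\log(1/\delta)/\alpha^2)$ samples suffice at confidence $1-\delta$ (Theorem 1). This closes the remaining gap in Feldman's question.

*Directional localization.* In any single fixed direction, the empirical sublevel sets extend no further than they would in one dimension. They therefore have small mean width, even when their diameter is large. Their metric entropy is then much smaller than that of a ball, which is the source of the sublinear dependence on $d$.

### 1.2 Related Work

#### 1.2.1 ERM without Growth

Shalev-Shwartz et al. (2009) showed that ERM can fail in high dimension, and Feldman (2016) showed that linear dimension suffices for this. Livni (2024) proved a similar lower bound for gradient descent. Burla and Livni (2026) gave instances in linear dimension where the failing minimizer is unique. The bound of Carmon et al. (2024) is sometimes quoted without its logarithm (Cheng et al., 2026), but their result is stated as $\tilde O(d/\alpha+1/\alpha^2)$. Our lower bounds use Feldman's idea of random subsets of an exponentially large set of directions. The new difficulty is to obtain growth in every direction and at every scale.

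#### 1.2.2 ERM with Growth

If every loss is strongly convex, or a regularizer is added, stability gives dimension-free rates (Shalev-Shwartz et al., 2009; Liu and Tong, 2024). When only the population risk grows, restarted stochastic gradient methods remain dimension-free (Ramdas and Singh, 2013; Juditsky and Nesterov, 2014). The known guarantees for ERM do not. Liu et al. (2018) obtain $\tilde O((d/n)^{q/(2(q-1))})$. Zhang et al. (2017) treat smooth losses, and Zekhnini et al. (2026) treat nonconvex losses, again with dimension-dependent rates. For the dual problems of online resource allocation, Li and Ye (2022) bound the squared error by $O(d\log d\,\log\log n/n)$. Ma et al. (2022) remove the $\log\log n$ under a smoothness condition on the expected subgradients.

We split each loss into a linear term and a non-negative second-order term. This device goes back at least to Pollard (1991). Li and Ye (2022) and Ma et al. (2022) analyze the second-order term near the minimizer, and Carmon et al. (2024) use its non-negativity to get multiplicative concentration. We also use three familiar techniques: online-to-batch conversion (Cesa-Bianchi et al., 2004), lower bounds through level sets (Mendelson, 2015), and testing on one half of a sample the points that survive the other half (as in Hanneke, 2016).

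### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(y,r)$ for a closed ball. The packing number $\mathcal N(K,v)$ is the largest size of a subset of $K$ whose pairwise distances exceed $v$. Such a largest subset is a $v$-net of $K$. For a compact convex $K\ni0$, let
$$\omega_K(u)=\max_{x\in K}\langle u,x\rangle,\qquad M(K)=\mathbb E_u\,\omega_K(u),$$
where $u$ is uniform on the unit sphere. Thus $M(K)$ is half the mean width. Constants $C,c$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $q$. They are absolute when no growth is assumed.

## 2 Convex Empirical Risk Minimization Problem

Let $z_1,\dots,z_n$ be i.i.d. copies of $z$, and define
$$F(x)=\mathbb Ef(x,z),\qquad \widehat F(x)=\frac1n\sum_{i=1}^nf(x,z_i),\qquad x\in\mathcal X\subset\mathbb R^d .$$
Fix a minimizer $x^*$ of $F$ and write $\Delta(x)=F(x)-F(x^*)$. For $\varepsilon\ge0$, we study
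$$S_\varepsilon=\{x\in\mathcal X:\ \widehat F(x)\le\widehat F(x^*)+\varepsilon\}.$$
This convex set contains $x^*$ and every $\varepsilon$-approximate empirical minimizer. For $\delta\in(0,1)$, put
$$\ell=\log(e/\delta),\qquad \eta=\sqrt{\ell/n}.$$

### 2.1 Assumptions

**Assumption 1 (Convex Lipschitz losses).** The set $\mathcal X$ is compact and convex. Each $f(\cdot,z)$ is convex and $L$-Lipschitz on $\mathcal X$, and each $f(x,\cdot)$ is integrable.

**Assumption 2 (Population growth).** For some $q>1$ and $\mu>0$, we have $\Delta(x)\ge\mu\|x-x^*\|^q$ for all $x\in\mathcal X$.

Assumption 2 concerns only $F$. It holds with $q=2$ when $F$ is $2\mu$-strongly convex. The empirical risk may still be flat in many directions.

### 2.2 The second-order term

**Lemma 1.** Under Assumption 1, for $x\in\mathcal X$,
$$f(x,z)-f(x^*,z)=\langle\xi(z),x-x^*\rangle+h(x,z).$$
Here $\mathbb E\xi=0$ and $\|\xi\|\le2L$. The function $h(\cdot,z)$ is convex and $3L$-Lipschitz on $\mathbb R^d$, non-negative on $\mathcal X$, and zero at $x^*$. Moreover, $\mathbb Eh(x,z)=\Delta(x)$ on $\mathcal X$.

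In Section 3 and in the proofs of the upper bounds, we translate $x^*$ to $0$ and divide $f,\mu,\varepsilon$ by $3L$. In these *normalized units*, $h$ is $1$-Lipschitz and $\|\xi\|\le1$. Define the slope $s(t)=\mu t^{q-1}$. For $x\in\mathcal X$,
$$0\le h(x,z)\le\|x\|,\qquad\text{and, under Assumption 2,}\qquad s(\|x\|)\le1. \tag{2.1}$$
For a set $I$ of sample indices, write $H_I(x)=|I|^{-1}\sum_{i\in I}h(x,z_i)$.

## 3 Localization

### 3.1 A fixed direction

If the population risk is large throughout a *convex* set, then so is the empirical second-order term, in any dimension.

**Lemma 2.** Suppose Assumption 1 holds. Let $Q\subset\mathcal X\cap\mathbb B(0,r)$ be a fixed compact convex set on which $\Delta\ge b>0$. If $|I|=N\ge16r^2/b^2$, then
$$\mathbb P\big(\exists x\in Q:\ H_I(x)\le b/4\big)\le\exp\big(-Nb/(8r)\big).$$

We would like to apply this to a half-space $\{\langle u,x\rangle\ge t\}$. However, its smallest risk may be only $\mu t^q$, while its radius is far larger than $t$. We therefore clear the half-space from the inside out. Once the points of small norm are eliminated, the surviving points still form a convex set, and that set has larger risk. Lemma 2 then applies at twice the radius with fewer samples.

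**Proposition 1.** Suppose Assumptions 1 and 2 hold. There are $C_0,c_0>0$ such that, for every unit vector $u$, every $t>0$ and $|I|=N\ge C_0/s(t)^2$,
$$\mathbb P\big(\exists x\in\mathcal X:\ \langle u,x\rangle\ge t,\ H_I(x)\le c_0\mu t^q\big)\le C_0\exp\big(-c_0Ns(t)^2\big).$$
Outside this event,
$$\langle u,x\rangle\le t+\frac{H_I(x)}{c_0\,s(t)}\qquad\text{for all }x\in\mathcal X. \tag{3.1}$$

### 3.2 Mean width

Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $H'$ and $H''$ be the averages of $h$ over the two halves. The split is used only in the analysis. In normalized units, define
$$\rho=\max\big\{(\eta/\mu)^{1/(q-1)},\ (\varepsilon/\mu)^{1/q}\big\}.$$

We apply Proposition 1 in two kinds of directions. The average of $\xi$ over one half is a fixed direction for the other half, and this controls the linear term. A uniformly random direction controls the mean width.

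**Proposition 2.** Suppose Assumptions 1 and 2 hold and $\eta<1$. There are $C_1,C_2$ such that, with $a=C_1\mu\rho^q$ and $K=\{x\in\mathcal X:H'(x)\le a\}$, the following hold with probability at least $1-\delta/2$:

1. Every $x\in S_\varepsilon$ satisfies $H'(x)\le a$ and $H''(x)\le a$.
2. $M(K)\le C_2\rho$.

The set $K$ may contain long thin spikes. The next standard estimate limits their number.

**Lemma 3.** For every compact convex $K\ni0$ in $\mathbb R^d$ and every $v>0$,
$$\log\mathcal N(K,v)\le\min\big\{Cd\,M(K)^2/v^2,\ \ d\log(1+2M(K)/v)\big\}.$$

### 3.3 Multiscale partition

It remains to pass from the empirical to the population risk. A single fine net would cost a logarithm. We instead control the event that $h$ exceeds a level of order $v$ with a net at scale $v$, so that fine nets receive small weight.

**Proposition 3.** Suppose Assumption 1 holds. Let $K\subset\mathcal X\cap\mathbb B(0,r)$ be a fixed compact set, let $|I|=N$, and put $v_k=2^{-k}r$. With probability at least $1-\delta$, every $x\in K$ satisfies
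$$\Delta(x)\le12H_I(x)+24\sum_{k\ge1}v_k\min\Big\{1,\frac{\log\mathcal N(K,v_k)}N\Big\}+\frac{24r\,(2+\log(1/\delta))}N .$$

## 4 Risk Analysis

The results of this section are stated in the original units.

### 4.1 Upper bounds

**Theorem 1 (No growth).** Suppose Assumption 1 holds and $\mathcal X$ has diameter $R$. With probability at least $1-\delta$, every $x\in S_\varepsilon$ satisfies
$$\Delta(x)\le12\varepsilon+CLR\Big(\sqrt{\frac{\log(e/\delta)}n}+\frac dn\Big).$$

Feldman (2016) showed that, for $1$-Lipschitz losses on the unit ball, $\Omega(d/\alpha+1/\alpha^2)$ samples are needed before every empirical minimizer has excess risk at most $\alpha$ with constant confidence. Theorem 1 matches this bound.

**Theorem 2 (Population growth).** Suppose Assumptions 1 and 2 hold, and let
$$\rho=\max\big\{(L\eta/\mu)^{1/(q-1)},\ (\varepsilon/\mu)^{1/q}\big\}.$$
With probability at least $1-\delta$, every $x\in S_\varepsilon$ satisfies
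$$\|x-x^*\|\le C\Big[\rho+\Big(\frac{Ld\rho^2}{\mu n}\Big)^{1/(q+1)}\Big], \tag{4.1}$$
$$\Delta(x)\le C\Big[\varepsilon+L\rho\Big(\eta+\min\Big\{\frac dn,\sqrt{\frac dn}\Big\}\Big)\Big]. \tag{4.2}$$

**Remark 1.** Suppose growth holds only on $\mathcal X\cap\mathbb B(x^*,r_0)$. The conclusion remains valid whenever the right side of (4.1) is less than $r_0$. To see this, apply the theorem on the smaller domain and use the convexity of $S_\varepsilon$.

### 4.2 Lower bound

Let $\widehat S$ be the set of exact empirical minimizers. Define
$$\mathcal E(n,d)=\sup\ \mathbb E\max_{x\in\widehat S}\Delta(x),\qquad \mathcal D(n,d)=\sup\ \mathbb E\max_{x\in\widehat S}\|x-x^*\|.$$
The suprema range over all problems in $\mathbb R^d$ that satisfy Assumptions 1 and 2 with given $L,\mu,q$.

**Theorem 3 (Exact rates).** Let $R_0=(L/\mu)^{1/(q-1)}$. For all $n,d\ge1$,
$$\mathcal E(n,d)\asymp LR_0\,\min\Big\{1,\ n^{-\frac q{2(q-1)}}\Big(1+\min\Big\{\frac d{\sqrt n},\sqrt d\Big\}\Big)\Big\},$$
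$$\mathcal D(n,d)\asymp R_0\,\min\Big\{1,\ n^{-\frac1{2(q-1)}}\Big(1+\frac d{\sqrt n}\Big)^{\frac1{q+1}}\Big\}.$$

Thus ERM attains the one-dimensional rate exactly when $n\gtrsim d^2$. It is uniformly consistent exactly when $n/d^{1-1/q}\to\infty$. For $q=2$ and $L=\mu=1$, the sample size needed for a small expected excess risk $\alpha$ is
$$\Theta\Big(\frac1\alpha+\min\Big\{\Big(\frac d\alpha\Big)^{2/3},\frac{\sqrt d}\alpha\Big\}\Big).$$

In the lower bound, the losses are distances to random cones. Their expectation grows linearly away from one coordinate axis, and a deterministic term gives growth along that axis. Sampling noise moves the empirical minimizer slightly along the axis. A ray that lies in all sampled cones then turns this small displacement into a large one.

**Remark 2.** Growth around a single point is essential for the sublinear threshold. Let $W$ be a $1$-separated subset of the unit sphere with $|W|\ge2^{cd}$, and let $V$ be a uniformly random subset of $W$. On the unit ball, set
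$$f(x,V)=\max\big\{(\langle u,x\rangle-0.9)_+:\ \|u\|\le1,\ \langle u,w\rangle\le0.9\text{ for all }w\in V\big\}.$$
This loss vanishes on $V$ and on $\mathbb B(0,0.9)$. The vector $u=x/\|x\|$ has $\langle u,w\rangle>0.9$ for at most one $w\in W$, so $F(x)\ge\frac12(\|x\|-0.9)_+$. Hence $F$ grows linearly away from its *set* of minimizers. Yet if $n\le cd$, then with probability at least $1-1/e$ some $w$ lies in every sampled subset. This $w$ is an empirical minimizer with excess risk at least $1/20$.

## 5 Applications

### 5.1 Full-batch gradient descent

After $T$ steps on $\widehat F$, averaged projected subgradient descent has optimization error at most $LR/\sqrt T$. By Theorem 1, its expected excess risk is $O(LR(T^{-1/2}+n^{-1/2}+d/n))$, with no logarithm. Under quadratic growth, Theorem 2 shows that any solver with accuracy $\varepsilon\lesssim L^2/(\mu n)$ satisfies the upper bounds of Theorem 3.

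### 5.2 Dual prices in online linear programming

With $d$ resources, budget vector $\beta$, reward $v$ and consumption vector $A$, the dual loss is
$$f(\lambda,(v,A))=\langle\beta,\lambda\rangle+(v-\langle A,\lambda\rangle)_+ .$$
It is piecewise linear, with $L=\|\beta\|+\sup\|A\|$. Suppose its expectation grows quadratically on a compact convex set of prices. Integrating (4.1) gives, for any empirical dual solution,
$$\mathbb E\|\widehat\lambda-\lambda^*\|^2\lesssim\frac{L^2}{\mu^2}\Big(\frac1n+\frac{d^{2/3}}{n^{4/3}}\Big).$$
For fixed $L/\mu$, the bounds of Li and Ye (2022) and Ma et al. (2022) are at least of order $d/n$.

## 6 Discussion

This paper determined the worst-case error of ERM for convex Lipschitz losses, with and without population growth. Two questions remain open. First, our lower bounds use population risks that grow quadratically but are not strongly convex. The upper bounds apply to strongly convex population risks, but we do not know whether they are tight there. Second, as in Feldman's formulation, our lower bounds concern the worst empirical minimizer. We do not know whether the same rates hold for the best one.

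## References

Bertsekas, D. (1973). Stochastic optimization problems with nondifferentiable cost functionals. *J. Optim. Theory Appl.*

Burla, T. and Livni, R. (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.

Carmon, D., Livni, R., and Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.

Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*.

Cheng, H., Zheng, Y., Molinaro, M., and Basu, A. (2026). Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.

Hanneke, S. (2016). Refined error bounds for several learning algorithms. *JMLR*.

Juditsky, A. and Nesterov, Y. (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*.

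Li, X. and Ye, Y. (2022). Online linear programming: dual convergence, new algorithms, and regret bounds. *Operations Research*.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.

Liu, H. and Tong, J. (2024). Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. Preprint.

Liu, M., Zhang, X., Zhang, L., Jin, R., and Yang, T. (2018). Fast rates of ERM and stochastic approximation: adaptive to error bound conditions. *NeurIPS*.

Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.

Ma, W., Cao, Y., Tsang, D. H. K., and Xia, D. (2022). Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.

Mendelson, S. (2015). Learning without concentration. *J. ACM*.

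Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*.

Ramdas, A. and Singh, A. (2013). Optimal rates for stochastic convex optimization under Tsybakov noise condition. *ICML*.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2009). Stochastic convex optimization. *COLT*.

Shapiro, A., Dentcheva, D., and Ruszczyński, A. (2009). *Lectures on Stochastic Programming*. SIAM.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zekhnini, I., Escande, P., and Iutzeler, F. (2026). Finite-sample concentration of the minimizers of nonconvex empirical risks. arXiv:2612.12755.

Zhang, L., Yang, T., and Jin, R. (2017). Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. *COLT*.

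Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

---

# Supplement

## 7 Proofs of Main Results

We use one standard consequence of the bounded differences inequality. If $\bar\xi$ is an average of $N$ i.i.d. centered vectors of norm at most $1$, then with probability at least $1-\delta$,
$$\|\bar\xi\|\le\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt N. \tag{7.1}$$

### 7.1 Proof of Lemma 1

Extend each loss to $\mathbb R^d$ by $x\mapsto\min_{y\in\mathcal X}\{f(y,z)+L\|x-y\|\}$. The extension is convex and $L$-Lipschitz, and it agrees with $f$ on $\mathcal X$.

By optimality, some $\bar g\in\partial F(x^*)$ satisfies $\langle\bar g,x-x^*\rangle\ge0$ on $\mathcal X$. For finite convex functions, the subdifferential of the expectation is the expectation of the subdifferential (Bertsekas, 1973). Hence there is a measurable $g(z)\in\partial f(x^*,z)$ with $\mathbb Eg=\bar g$. Set
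$$\xi=g-\bar g,\qquad h(x,z)=f(x,z)-f(x^*,z)-\langle\xi(z),x-x^*\rangle .$$
The subgradient inequality gives $h(x,z)\ge\langle\bar g,x-x^*\rangle\ge0$ on $\mathcal X$. The other claims follow from $\|g\|\le L$ and $\mathbb E\xi=0$. ∎

### 7.2 Proof of Lemma 2

Assume $Q\ne\emptyset$ and $I=\{1,\dots,N\}$. Run projected online gradient descent on $Q$ with losses $h(\cdot,z_i)$ and step size $r/\sqrt N$. Start at the projection $x_1$ of $0$ onto $Q$. Since $\|x_1-x\|\le\|x\|\le r$ for $x\in Q$, the usual regret bound (Zinkevich, 2003) gives
$$\sum_{i=1}^Nh(x_i,z_i)\le N\min_{x\in Q}H_I(x)+r\sqrt N. \tag{7.2}$$

Put $Y_i=h(x_i,z_i)/r\in[0,1]$. The point $x_i\in Q$ depends only on earlier samples, so the conditional mean of $Y_i$ is at least $b/r$. Since $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$,
$$\mathbb E\exp\Big(-\sum_iY_i\Big)\le\exp\big(-(1-e^{-1})Nb/r\big).$$
By Markov's inequality and $1-e^{-1}-\frac12\ge\frac18$, the left side of (7.2) exceeds $Nb/2$ with probability at least $1-e^{-Nb/(8r)}$. Finally, the condition on $N$ gives $r\sqrt N\le Nb/4$. ∎

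### 7.3 Proof of Proposition 1

Write $s=s(t)$ and $\mathcal X_u=\{x\in\mathcal X:\langle u,x\rangle\ge t\}$. If $s>1$, then $\mathcal X_u$ is empty by (2.1), and there is nothing to prove. Assume $s\le1$, and set
$$\beta=2^{q-1},\qquad \kappa=1-\beta^{-1/2},\qquad C_0=128/\kappa,\qquad c_0=\kappa/32,\qquad A=\kappa Nst/8 .$$
Let $s_j=s(2^jt)=\beta^js$, and let $J$ be the last index with $s_J\le1$.

Choose disjoint blocks of $I$ with sizes $N_j=\lfloor\kappa\beta^{-j/2}N\rfloor$ for $0\le j\le J$. They fit because $\sum_{j\ge0}\kappa\beta^{-j/2}=1$. Since $Ns^2\ge C_0$, we have $\kappa\beta^{-j/2}N\ge128/s_j^2\ge128$. Therefore
$$N_j\ge\tfrac12\kappa\beta^{-j/2}N\ge64/s_j^2. \tag{7.3}$$

Let $G_j(x)$ be the sum of $h(x,z_i)$ over blocks $0,\dots,j-1$, with $G_0=0$. Define the event
$$E_j:\quad\text{every }x\in\mathcal X_u\text{ with }G_j(x)\le A\text{ has }\|x\|\ge2^jt .$$
The event $E_0$ always holds.

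Condition on blocks $0,\dots,j-1$, and suppose $E_j$ holds. The set
$$Q_j=\{x\in\mathcal X_u:\ G_j(x)\le A,\ \|x\|\le2^{j+1}t\}$$
is compact and convex. By $E_j$ and Assumption 2, we have $\Delta\ge s_j2^jt$ on it. Apply Lemma 2 to block $j$ with $r=2^{j+1}t$ and $b=s_j2^jt$, which (7.3) permits. Except with probability $e^{-N_js_j/16}$, every $x\in Q_j$ satisfies
$$G_{j+1}(x)-G_j(x)>N_js_j2^jt/4\ge A .$$
In that case, consider any $x\in\mathcal X_u$ with $G_{j+1}(x)\le A$. Since $h\ge0$, it has $G_j(x)\le A$ and lies outside $Q_j$. Hence $\|x\|>2^{j+1}t$, so $E_{j+1}$ holds.

Put $y=c_0Ns^2\ge4$. By (7.3), $s\le1$ and $\beta^{j/2}=(1-\kappa)^{-j}\ge1+j\kappa$, we have $N_js_j/16\ge y(1+j\kappa)$. Thus
$$\mathbb P(E_{J+1}^c)\le\frac{e^{-y}}{1-e^{-4\kappa}}\le C_0e^{-y}.$$
By (2.1) and $s_{J+1}>1$, no point of $\mathcal X$ has norm at least $2^{J+1}t$. So on $E_{J+1}$, every $x\in\mathcal X_u$ satisfies $H_I(x)>A/N\ge c_0\mu t^q$.

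To prove (3.1), take $x\in\mathcal X$ with $\langle u,x\rangle>t$. The point $tx/\langle u,x\rangle$ lies in $\mathcal X_u$. Convexity and $H_I(0)=0$ then give $H_I(x)\ge c_0s\,\langle u,x\rangle$. ∎

### 7.4 Proof of Proposition 2

Since $\eta<1$, we have $n\ge2$, so each half has at least $n/3$ samples. For every $\Lambda\ge1$,
$$s(\Lambda\rho)\ge\Lambda^{q-1}\eta,\qquad n\,s(\Lambda\rho)^2\ge\Lambda^{2(q-1)}\ell. \tag{7.4}$$

*Step 1: the linear term.* Let $\bar\xi'$, $\bar\xi''$ and $\bar\xi$ be the averages of $\xi$ over the two halves and over the whole sample. Let $H$ be the average of $h$ over the whole sample. Non-negativity gives $H',H''\le3H$.

Take $t=\Lambda\rho$ with $\Lambda$ a large constant. By (7.1), (7.4) and Proposition 1, the following hold together with probability at least $1-\delta/4$:

- $\|\bar\xi'\|\le c_0s(t)/6$ and $\|\bar\xi''\|\le c_0s(t)/6$.
- Inequality (3.1) holds for $H''$ in the direction of $-\bar\xi'$.
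- Inequality (3.1) holds for $H'$ in the direction of $-\bar\xi''$.

For the last two statements, we condition on the half that determines the direction. If an average is zero, any direction will do. For every $x\in\mathcal X$, it follows that
$$-\langle\bar\xi',x\rangle\le\frac{c_0s(t)}6\Big(t+\frac{3H(x)}{c_0s(t)}\Big)=\frac{c_0\mu t^q}6+\frac{H(x)}2 .$$
The same bound holds for $\bar\xi''$, and hence for the convex combination $\bar\xi$.

A point $x\in S_\varepsilon$ satisfies $H(x)\le\varepsilon-\langle\bar\xi,x\rangle$, so $H(x)\le2\varepsilon+c_0\mu t^q/3$. Since $\varepsilon\le\mu\rho^q$, claim 1 follows with $C_1=6+c_0\Lambda^q$.

*Step 2: the mean width.* Take $t_1=\Lambda_1\rho$ and $y=c_0\lfloor n/2\rfloor s(t_1)^2$. By (7.4), a large constant $\Lambda_1$ ensures that Proposition 1 applies to the first half for all $t\ge t_1$, and that
$$c_0\mu t_1^q\ge a,\qquad (q-1)y\ge1,\qquad C_0e^{-y}\le\delta/4 .$$
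For each fixed unit vector $u$ and each $v\ge1$, Proposition 1 gives
$$\mathbb P\big(\omega_K(u)\ge vt_1\big)\le C_0\exp\big(-yv^{2(q-1)}\big)\le C_0e^{-y}v^{-2}.$$
The last step uses $v^{2(q-1)}\ge1+2(q-1)\log v$. Integrating over $v$ yields $\mathbb E(\omega_K(u)-t_1)_+\le t_1\delta/4$. Average over $u$ and apply Markov's inequality. This gives $\mathbb P(M(K)>2t_1)\le\delta/4$, which is claim 2. ∎

### 7.5 Proof of Lemma 3

For a standard Gaussian vector $g$, Sudakov's inequality (Vershynin, 2018) states that
$$v\sqrt{\log\mathcal N(K,v)}\le C\,\mathbb E\max_{x\in K}\langle g,x\rangle .$$
The expectation equals $\mathbb E\|g\|\cdot M(K)\le\sqrt d\,M(K)$. This proves the first bound.

Urysohn's inequality (Schneider, 2014) states that a convex body $K'$ has volume at most that of a ball of radius $M(K')$. Apply it to $K'=K+\mathbb B(0,v/2)$, for which $M(K')=M(K)+v/2$. This body contains $\mathcal N(K,v)$ disjoint balls of radius $v/2$, and the second bound follows. ∎

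### 7.6 Proof of Proposition 3

Let $P$ be the law of $z$, and let $P_I$ be the empirical law on $I$. For a fixed event $E$, the multiplicative Chernoff bound gives
$$P(E)\le2P_I(E)+8\log(1/\delta')/N$$
with probability at least $1-\delta'$.

For each $k\ge1$, take a $v_k$-net of $K$, contained in $K$, of size $\mathcal N_k=\mathcal N(K,v_k)$. For each point $y$ of this net, apply the bound to $E=\{z:h(y,z)>2v_k\}$ with $\delta'=\delta2^{-k}/\mathcal N_k$. All these bounds hold together with probability at least $1-\delta$.

Given $x\in K$, let $y$ be a net point within distance $v_k$ of $x$. Since $h$ is $1$-Lipschitz,
$$\{h(x,\cdot)>3v_k\}\subset\{h(y,\cdot)>2v_k\}\subset\{h(x,\cdot)>v_k\}.$$
Because probabilities are at most one, we obtain
$$P\big(h(x,\cdot)>3v_k\big)\le2P_I\big(h(x,\cdot)>v_k\big)+8\min\Big\{1,\frac{\log\mathcal N_k}N\Big\}+\frac{8(k+\log(1/\delta))}N .$$

Since $0\le h(x,\cdot)\le r$, the tail formula for the expectation gives
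$$\Delta(x)\le\sum_{k\ge1}3v_k\,P\big(h(x,\cdot)>3v_k\big).$$
Substitute the previous bound, and use
$$\sum_kv_k\mathbf 1\{h>v_k\}\le2h,\qquad \sum_kv_k=r,\qquad \sum_kkv_k=2r. \qquad∎$$

### 7.7 Proof of Theorem 1

We use normalized units. If $\eta\ge1$, the claim follows from $\Delta\le R$.

Otherwise, apply Proposition 3 to the whole sample with $K=\mathcal X$, $r=R$ and failure probability $\delta/2$. A volume comparison gives $\mathcal N(\mathcal X,v_k)\le(3\cdot2^k)^d$. Hence
$$\sum_kv_k\log\mathcal N(\mathcal X,v_k)\le Rd(\log3+2\log2)\le3Rd .$$
The last term of Proposition 3 is $O(R\eta^2)=O(R\eta)$. On $S_\varepsilon$, we have $H(x)\le\varepsilon+R\|\bar\xi\|$. By (7.1), $\|\bar\xi\|\le C\eta$ with probability at least $1-\delta/2$. Combining these bounds and multiplying by $3L$ proves the theorem. ∎

### 7.8 Proof of Theorem 2

We use normalized units, which changes $\rho$ by a factor of at most $3^{1/(q-1)}$. If $\eta\ge1$, then (2.1) gives $\|x\|\le\rho$ and $\Delta(x)\le\rho\eta$ on all of $\mathcal X$. So assume $\eta<1$.

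Let $a$ and $K$ be as in Proposition 2. Condition on a first half for which $M(K)\le C_2\rho$. The set $K$ is now fixed, and the second half is independent of it. Put
$$r=\Lambda\Big[\rho+\Big(\frac{d\rho^2}{\mu n}\Big)^{1/(q+1)}\Big],$$
where $\Lambda$ is a large constant.

*Step 1: the distance.* Let $K_r=\{x\in K:\|x\|=r\}$. We claim that $H''>a$ on $K_r$ with probability at least $1-\delta/4$. We may assume $K_r\ne\emptyset$, so that $s(r)\le1$.

By Lemma 3, $K_r$ has an $(r/2)$-net $Y\subset K_r$ with
$$\log|Y|\le Cd\rho^2/r^2\le C\Lambda^{-(q+1)}\,n\,s(r).$$
For $y\in Y$, the convex set $\mathcal X\cap\mathbb B(y,r/2)$ lies in $\mathbb B(0,3r/2)$, and $\Delta\ge\mu(r/2)^q$ on it. By (7.4), Lemma 2 applies to the second half when $\Lambda$ is large. It shows that
$$H''>\tfrac14\mu(r/2)^q>a$$
on this set, except with probability $e^{-cn\,s(r)}$.

For large $\Lambda$, the union bound over $Y$ is at most $e^{-cn\,s(r)/2}$. This is at most $\delta/4$, because $n\,s(r)\ge n\,s(r)^2\ge\Lambda^{2(q-1)}\ell$. The claim follows.

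Now suppose that the conclusions of Proposition 2 also hold, and that some $x\in S_\varepsilon$ has $\|x\|\ge r$. By convexity, $H'\le a$ and $H''\le a$ at the point $rx/\|x\|$. This point lies in $K_r$, which contradicts the claim. Hence (4.1) holds.

*Step 2: the excess risk.* Apply Proposition 3 to $K\cap\mathbb B(0,r)$ on the second half, with failure probability $\delta/4$. Write $\theta=d/n$. We bound its three terms for $x\in S_\varepsilon$.

The first term is at most $12a\lesssim\varepsilon+\rho\eta$, since $\mu\rho^q$ equals either $\rho\eta$ or $\varepsilon$.

For the second term, we use both parts of Lemma 3. The scales $v_k\le\rho$ contribute at most
$$C\min\{1,\theta\}\sum_{v_k\le\rho}v_k\log(e+2C_2\rho/v_k)\lesssim\rho\min\{1,\theta\}\le\rho\min\{\theta,\sqrt\theta\}.$$
The scales $v_k>\rho$ contribute at most
$$C\sum_{v_k>\rho}\min\{v_k,\ \theta\rho^2/v_k\}\lesssim\rho\min\{\theta,\sqrt\theta\}.$$
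Here the bound $\rho\theta$ comes from always taking the second entry of the minimum. The bound $\rho\sqrt\theta$ comes from splitting the geometric sum at $v_k=\rho\sqrt\theta$.

The third term is $O(r\eta^2)$. Since $s(\rho)\ge\eta$ and $q>1$,
$$r\lesssim\rho\big(1+(\theta/\eta)^{1/(q+1)}\big)\lesssim\rho\big(1+\sqrt{\theta/\eta}\big).$$
As $\eta<1$, this gives
$$r\eta^2\lesssim\rho\big(\eta+\sqrt{\eta\theta}\big)\lesssim\rho\big(\eta+\min\{\theta,\sqrt\theta\}\big).$$

This proves (4.2). The total failure probability is at most $\delta/2+\delta/4+\delta/4$. ∎

### 7.9 Proof of Theorem 3

Rescaling $x$ and $f$ shows that $\mathcal D/R_0$ and $\mathcal E/(LR_0)$ do not depend on $L$ or $\mu$. We may therefore take $L$ and $\mu$ to be any constants that depend only on $q$. Put $\rho_n=n^{-1/(2(q-1))}$, so that $\rho_n^{q-1}=n^{-1/2}$.

*Step 1: upper bounds.* Take $\varepsilon=0$ in Theorem 2. Its bounds are at most a fixed power of $\ell$ times their values at $\ell=1$. Integrating the tails gives
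$$\mathcal D\lesssim\rho_n\big(1+d/\sqrt n\big)^{1/(q+1)},\qquad \mathcal E\lesssim\rho_n^q\big(1+\min\{d/\sqrt n,\sqrt d\}\big).$$
Assumptions 1 and 2 also give $\|x-x^*\|\le R_0$ and $\Delta\le LR_0$ on $\mathcal X$.

*Step 2: the one-dimensional term.* Let $\bar\sigma$ be the average of $n$ independent uniform signs. The Paley–Zygmund inequality and symmetry give $\mathbb P(\sqrt n\,\bar\sigma\ge\frac12)\ge3/32$. Hoeffding's inequality gives $\mathbb P(\sqrt n\,\bar\sigma>3)\le e^{-9/2}$. Hence
$$\mathbb P\big(\tfrac12\le\sqrt n\,\bar\sigma\le3\big)\ge0.08. \tag{7.5}$$

On the segment $[-1,1]$, take $f(x,\sigma)=|x|^q/q-\sigma x/3$. On the event in (7.5), the empirical minimizer is $(\bar\sigma/3)^{1/(q-1)}\asymp\rho_n$. Thus $\mathcal D\gtrsim\rho_n$ and $\mathcal E\gtrsim\rho_n^q$ in every dimension. This proves the theorem when $d\le\sqrt n$ or $d$ is bounded by a constant.

*Step 3: a family of cones.* Let $d\ge2$, let $k\le n$ be a positive integer, and put $m=4^k$. We use the matrix deviation inequality (Liaw et al., 2017). It states that a $d'\times m$ matrix $A$ with i.i.d. standard Gaussian entries satisfies
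$$\mathbb E\sup_{\alpha\in T}\big|\|A\alpha\|-\sqrt{d'}\,\|\alpha\|\big|\le C\,\mathbb E\sup_{\alpha\in T}|\langle g,\alpha\rangle|$$
for every bounded $T\subset\mathbb R^m$, where $g$ is a standard Gaussian vector.

Take $d'=d-1$, and let $T$ be the unit $\ell_1$ ball. The right side is at most $C\sqrt{2\log(2m)}\lesssim\sqrt k$. By homogeneity, there is a matrix $\Phi\in\mathbb R^{(d-1)\times m}$ with
$$\big|\|\Phi\alpha\|-\|\alpha\|\big|\le\tau\|\alpha\|_1\quad\text{for all }\alpha\in\mathbb R^m,\qquad \tau=C_3\sqrt{k/d}. \tag{7.6}$$
Assume $k\le d/d_0$, where $d_0\ge2$ is an absolute constant large enough that $\tau\le1/16$.

Write the points of $\mathbb R^d$ as $x=(x_0,x')$ with $x_0\in\mathbb R$. Let $w_j=(\tau,\Phi e_j)$, where $e_j$ is the $j$-th coordinate vector. By (7.6), $\frac12\le\|w_j\|\le2$. For $V\subset\{1,\dots,m\}$, let $\Gamma_V$ be the closed convex cone generated by $\{w_j:j\in V\}$, with $\Gamma_\emptyset=\{0\}$. We claim that, for every $x$ and $V$,
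$$\|x\|\le4|x_0|+4\operatorname{dist}(x,\Gamma_V)+4\operatorname{dist}(x,\Gamma_{V^c}). \tag{7.7}$$

Let the nearest points to $x$ in the two cones be $(\tau\|\alpha\|_1,\Phi\alpha)$ and $(\tau\|\tilde\alpha\|_1,\Phi\tilde\alpha)$, at distances $D_1$ and $D_2$. The vectors $\alpha$ and $\tilde\alpha$ are non-negative and have disjoint supports. Comparing first coordinates gives
$$\tau\|\alpha\|_1\le|x_0|+D_1,\qquad \tau\|\tilde\alpha\|_1\le|x_0|+D_2 .$$
Also $\|\Phi(\alpha-\tilde\alpha)\|\le D_1+D_2$. By (7.6),
$$\|\alpha\|\le\|\alpha-\tilde\alpha\|\le\|\Phi(\alpha-\tilde\alpha)\|+\tau\|\alpha\|_1+\tau\|\tilde\alpha\|_1\le2|x_0|+2D_1+2D_2 .$$
Using (7.6) once more,
$$\|x\|\le|x_0|+D_1+\|\Phi\alpha\|\le|x_0|+D_1+\|\alpha\|+\tau\|\alpha\|_1\le4|x_0|+4D_1+2D_2 .$$
This proves (7.7).

If $V$ is uniformly random, then $V^c$ has the same law. Taking expectations in (7.7) gives
$$\mathbb E\operatorname{dist}(x,\Gamma_V)\ge\|x\|/16\qquad\text{whenever }|x_0|\le\|x\|/8. \tag{7.8}$$

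*Step 4: the instance.* Set
$$p=\frac kn,\qquad R=p^{1/(q-1)},\qquad t=\min\{\rho_n,\tau R/2\},\qquad \gamma=\frac{\sqrt n\,t^{q-1}}3\le\frac13 .$$
Let $z=(\chi,V,\sigma)$ have independent components, where $\chi$ is Bernoulli$(p)$, $V$ is a uniform subset, and $\sigma$ is a uniform sign. On $\mathcal X=\mathbb B(0,R)$, define
$$f(x,z)=\chi\operatorname{dist}(x,\Gamma_V)+|x_0|^q/q-\gamma\sigma x_0 .$$
This loss is convex and $3$-Lipschitz. Its expectation is
$$F(x)=p\,\mathbb E\operatorname{dist}(x,\Gamma_V)+|x_0|^q/q,\qquad F(0)=0 .$$

If $|x_0|\ge\|x\|/8$, then $F(x)\ge8^{-q}\|x\|^q/q$. Otherwise, (7.8) and $\|x\|^{q-1}\le p$ give $F(x)\ge p\|x\|/16\ge\|x\|^q/16$. So Assumption 2 holds with $x^*=0$ and a constant $\mu$ that depends only on $q$.

*Step 5: a distant empirical minimizer.* By Markov's inequality, $\sum_i\chi_i\le2k$ with probability at least $1/2$. Given such values of the $\chi_i$, each index $j$ lies in every $V_i$ with $\chi_i=1$ with probability at least $4^{-k}=1/m$, independently over $j$. So some index $j$ has this property with probability at least $1-1/e$. The signs are independent of these events. Hence, with probability at least $1/40$, such an index exists and the event in (7.5) holds.

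On this event, let
$$\widehat x_0=(\gamma\bar\sigma)^{1/(q-1)}\in\big[6^{-1/(q-1)}t,\ t\big],\qquad \widehat x=(\widehat x_0/\tau)\,w_j .$$
The first coordinate of $\widehat x$ is $\widehat x_0$, which minimizes $|x_0|^q/q-\gamma\bar\sigma x_0$. Every sampled distance term vanishes at $\widehat x$. Also $\|\widehat x\|\le2t/\tau\le R$. Therefore $\widehat x$ is an exact empirical minimizer.

Moreover, $\|\widehat x\|\gtrsim t/\tau$ and $\widehat x_0\le2\tau\|\widehat x\|\le\|\widehat x\|/8$. By (7.8), $\Delta(\widehat x)\ge p\|\widehat x\|/16$. We conclude that
$$\mathcal D\gtrsim r_k,\qquad \mathcal E\gtrsim\frac kn\,r_k,\qquad\text{where } r_k=\min\Big\{\rho_n\sqrt{\frac dk},\ \Big(\frac kn\Big)^{1/(q-1)}\Big\}. \tag{7.9}$$
For $d\ge d_0$, the bounds (7.9) extend to every real $k\in[1,\min\{n,d\}]$. Indeed, replacing $k$ by $\max\{1,\lfloor k/d_0\rfloor\}$ changes them only by constant factors.

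*Step 6: the choice of $k$.* By Step 2, we may assume $d\ge\max\{d_0,\sqrt n\}$.

For the excess risk, take $k=\min\{n,d\}$. If $d\le n$, then $r_k=\rho_n$, and
$$\mathcal E\gtrsim\rho_nd/n=\rho_n^q\,d/\sqrt n .$$
If $d\ge n$, then
$$\mathcal E\gtrsim\min\{1,\rho_n\sqrt{d/n}\}=\min\{1,\rho_n^q\sqrt d\}.$$

For the distance, let $k_*=n^{1/(q+1)}d^{(q-1)/(q+1)}$, which lies in $[1,d]$ because $n\le d^2$. If $k_*\le n$, the two entries of $r_{k_*}$ are equal, and
$$\mathcal D\gtrsim r_{k_*}=\rho_n\big(d/\sqrt n\big)^{1/(q+1)}.$$
If $k_*>n$, then $\rho_n^2d/n>1$, so $\mathcal D\gtrsim r_n=1$.

These bounds match those of Step 1 in every regime. ∎
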